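# Sharp Limits on Input Range and Frequency Encoding in a Spiking NOD Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking Nonlinear Opinion Dynamics (S-NOD) turns a real-valued input into a train of opinion spikes. Belaustegui, Franci and Leonard found a parameter regime in which its equilibrium is unique and is unstable between two Hopf inputs $b^*<b^\dagger$. They left open whether the spiking frequency increases over this whole interval. We determine how far these properties can be tuned within their regime.

We prove that $b^\dagger/b^*<(2+\sqrt5)^3$. Let $b_0$ be the threshold for a step input in the limit of slow recovery. In that limit $b^*<2\sqrt2\,b_0$, and for every timescale ratio periodic spiking requires $b_0<|b|<(10+4\sqrt5)^{3/2}b_0$. All three constants are sharp.

In the limit of slow recovery, the frequency increases over the whole interval if and only if the slow feedback gain takes one explicit value. At that value the spike amplitude shrinks to zero at the upper end. For some other tunings the frequency decreases over almost half of the interval.

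## I. Introduction

A spiking controller reports the strength of its evidence through the rate of its events. A designer therefore needs to know which inputs produce events, and whether stronger evidence always produces a higher rate.

Nonlinear Opinion Dynamics (NOD) [1] forms decisions through a pitchfork bifurcation. Spiking NOD (S-NOD) [2] adds a slow recovery variable, which turns each decision into a spike. Belaustegui, Franci and Leonard [3] gave conditions under which S-NOD has a unique equilibrium, two Hopf bifurcations at inputs $b^*<b^\dagger$, and a limit cycle between them. They observed numerically that frequency increases with input. They left monotonicity on all of $(b^*,b^\dagger)$ open, and suggested estimating the slow travel times as in [4].

The closest later work concerns high-pass neurons. For these, the threshold for time-varying inputs is computed in [5], and the singular period is shown to be convex in the input in [6]. There the input only translates one nullcline relative to the other. In S-NOD the input deforms the fast nullcline until its folds merge, so the convexity argument does not apply. Nonexistence of periodic orbits has been studied for the FitzHugh–Nagumo equation [7], [8], whose fast equation, unlike that of S-NOD, is affine in the recovery variable.

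Here, we find the limits of the tunability described in [3]. Section II fixes notation. In Section III, we rule out periodic orbits at small and large inputs without assuming timescale separation. In Section IV, we deduce three sharp bounds on thresholds and input range in the regime of [3]. In Section V, we settle the monotonicity question in the singular limit: with the other parameters fixed, exactly one value of the slow feedback gain makes the frequency increase throughout.

## II. S-NOD and Its Spiking Regime

The model is
$$\dot z=-dz+\tanh\big((kz^2+\mu_0-s)az+b\big),\qquad \dot s=\varepsilon(k_sz^4-s).\tag{1}$$
Here $z$ is the opinion, $s$ is the recovery variable, and $b$ is the input, constant unless stated otherwise. All other parameters are positive.

Replacing $(z,s,t)$ by $(dz,\,as/d,\,dt)$ leaves $b$ unchanged and replaces $(\mu_0,k,k_s,\varepsilon)$ by $(a\mu_0/d,\ ak/d^3,\ ak_s/d^5,\ \varepsilon/d)$. We therefore take $a=d=1$. By odd symmetry it suffices to treat $b\ge0$. Solutions are bounded in forward time, and periodic orbits lie in $\{|z|<1,\ s>0\}$.

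Write $u=z^2$ and define
$$p(u)=\mu_0+3ku-\frac1{1-u},\qquad q(u)=p(u)-k_su^2,$$
$$A(z)=\operatorname{artanh}z-\mu_0z-kz^3,\qquad E=A+k_sz^5,\qquad G=A+zp.$$
Primes on $p$ and $q$ denote derivatives in $u$. Subscripts are shared, so that $u_i=z_i^2$, $p_i=p(u_i)$ and $p_i'=p'(u_i)$. Direct calculation gives
$$A'=-p,\qquad E'=4k_sz^4-q,\qquad G'=2z^2p',\qquad G-E=zq.\tag{2}$$

**Remark II.1.** The fast equation reads
$$\dot z=-z+\tanh(\operatorname{artanh}z+\zeta),\qquad \zeta=b-A(z)-zs,$$
so $\dot z$ has the sign of $\zeta$. Equilibria solve $E(z)=b$, and their Jacobian satisfies
$$\operatorname{tr}J=(1-u)q-\varepsilon,\qquad \det J=\varepsilon(1-u)E'.\tag{3}$$

Let $\bar k_s=\sup_{0<u<1}p(u)/u^2$. We use two hypotheses.

- **(H1)** $\mu_0<1$, $k>1/3$ and $k_s<\bar k_s$.
- **(H2)** $k_s>\bar k_s/5$.

The condition $k_s<\bar k_s$ says that the trace is positive somewhere when $\varepsilon$ is small. Since $E'=5k_su^2-p$, (H2) says that the determinant is positive everywhere. Together with positivity of the trace somewhere for the given $\varepsilon$, these are the hypotheses of [3, Sec. III]. Under them, [3] shows that the equilibrium is unique, that it has exactly two Hopf bifurcations at positive inputs $b^*<b^\dagger$, and that a limit cycle exists for every $b\in(b^*,b^\dagger)$.

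The functions $p$, $p'$ and $q$ are strictly concave. Under (H1), $q$ has two simple zeros $u_-<u_+$. Also, $p$ has a first zero $u_0$ and a maximum at $u_c=1-(3k)^{-1/2}$. The function $G$ increases from $0$ on $[0,z_c]$ and then decreases to $-\infty$.

**Lemma II.2.** *Assume (H1). Then $p/u^2$ increases up to a point $u_m$ and decreases afterwards. Moreover $p_m=\bar k_su_m^2$, $p'_m=2\bar k_su_m$, and $u_0<u_-<u_m<\min(u_c,u_+)$.*

*Proof.* We have $(p/u^2)'=-(2p-up')/u^3$. The function $2p-up'$ is negative at $0$ and tends to $+\infty$ at $1$. Its derivative is $3k+(3u-1)/(1-u)^3\ge3k-1>0$. This gives $u_m$ and the two identities. The ordering follows from $p(u_-)>0$, $q(u_m)>0$ and $p'_m>0$. ∎

Define the inputs
$$b_0=G(z_0)=A(z_0),\qquad b_m=G(z_m),\qquad b_\pm=G(z_\pm)=E(z_\pm).$$
Under (H1) and (H2), (3) gives
$$b_-<b^*<b^\dagger<b_+,\qquad b^*\to b_-\ \text{ and }\ b^\dagger\to b_+\ \text{ as }\varepsilon\to0.\tag{4}$$

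## III. Rest at Small and Large $b$

Local stability of the equilibrium does not exclude a coexisting spike limit cycle. This section gives two global results. Write $v=\dot z$ and $n=1-(z+v)^2>0$. Then
$$\partial_sv=-zn,\qquad \partial_zv=n(p-s)-\frac{v(2z+v)}{1-z^2}.\tag{5}$$

The first result identifies $b_0$ as the threshold for time-varying inputs. It is the S-NOD analogue of the dynamic threshold in [5].

**Proposition III.1.** *Assume (H1).*

1. *For every $\varepsilon>0$ and every piecewise continuous input with $|b(t)|\le b_0$, the set $\{|z|\le z_0,\ s\ge0\}$ is forward invariant.*
2. *For every constant $b>b_0$ and all small $\varepsilon$, the solution starting at the origin passes $z=z_c$.*
3. *If (H2) holds and $|b|\le b_0$ is constant, there is no periodic orbit for any $\varepsilon>0$.*

*Proof.* On $z=z_0$, $s\ge0$ we have $\zeta=b-b_0-z_0s\le0$, with strict inequality if $s>0$. The edge $z=-z_0$ is symmetric, and $\dot s\ge0$ on $s=0$. This proves 1.

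Since $A'=-p$, we have $A\le b_0$ on $[0,z_c]$. For $\varepsilon=0$, $s=0$ and $b>b_0$, it follows that $\dot z>0$ on this interval. Continuous dependence on $\varepsilon$ gives 2.

For 3, a periodic orbit must enclose the unique equilibrium, which has $|z|<z_0$ because $E(z_0)>b_0$. By the signs on the edges, the orbit lies in the half-strip $|z|<z_0$, $s>0$. There $p<0<s$, and (5) gives
$$(1-z^2)\operatorname{div}\frac{(\dot z,\dot s)}{1-z^2}=n(p-s)-\frac{v^2}{1-z^2}-\varepsilon<0.$$
This contradicts Dulac's criterion. ∎

For large inputs we use a Dulac function with a pole along a curve that the flow crosses in only one direction. The general device is that of Cherkas [9].

**Proposition III.2.** *Let $1\le R\le4$, and suppose that*
$$\rho(z):=(R-1)b-\big(RG(z)-E(z)\big)\ge0\quad\text{for all }z\in(0,1).$$
*Then, for every $\varepsilon>0$, system (1) has no periodic orbit in $z>0$.*

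*Proof.* Work in the strip $0<z<1$. Put $\lambda=n\zeta/v>0$, with $\lambda=1$ when $\zeta=0$. Concavity of $\tanh$ on $[0,\infty)$ gives $\lambda<1$ when $v>0$.

We have $z(p-s)=G-b+\zeta$ and $z\dot s=\varepsilon(E-b+\zeta)$. So (5) gives
$$z\,\partial_zv=n(G-b)+\lambda v-\frac{zv(2z+v)}{1-z^2},\qquad \dot v=v\,\partial_zv-\varepsilon n(E-b)-\varepsilon\lambda v.$$
Let $M=\varepsilon Rz-v$. Substituting $E-b=\rho+R(G-b)$ and eliminating $n(G-b)$ yields
$$\dot M=M\,\partial_zv+\varepsilon n\rho+\varepsilon(\alpha+\chi)v,\tag{6}$$
where
$$\alpha=1+\frac{2Rz^2}{1-z^2}>1,\qquad \chi=(R-1)(1-\lambda)+\frac{Rzv}{1-z^2}.$$
Observe that $\chi\ge0$ when $v\ge0$, and $\chi\le3$ when $v<0$.

On $M=0$ we have $v>0$, so $\dot M>0$. A periodic orbit has a point with $v=0$, and hence lies entirely in $M>0$. The region it encloses also lies in $M>0$, because $M$ increases with $s$.

On that region put
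$$B=\frac{z^{1/R}}{(1-z^2)M},\qquad w=\frac{v}{\varepsilon Rz}<1.$$
By (6),
$$\frac{\operatorname{div}(B\dot z,B\dot s)}{B}=\partial_zv-\varepsilon+\varepsilon\alpha w-\frac{\dot M}{M}=-\frac{\varepsilon n\rho}{M}-\varepsilon\,\frac{1-w+\alpha w^2+\chi w}{1-w}.$$
For $w\ge0$ the last numerator is at least $1-w+w^2>0$. For $w<0$ it is at least $1-2|w|+\alpha w^2>0$. The divergence is therefore negative, which contradicts Dulac's criterion. ∎

## IV. Limits on Thresholds and Input Range

The main result of this section, Theorem IV.2, bounds the input range by constants that do not depend on the tuning. We first compare all thresholds with $b_m$. Let
$$r=\sqrt{1-k_s/\bar k_s}\in(0,1).$$
Then (H2) is equivalent to $r<2/\sqrt5$.

**Lemma IV.1.** *Assume (H1). Then*
$$b_0\ge2^{-3/2}b_m,\qquad (1+r)^{-3/2}b_m\le b_-<b_m.\tag{7}$$
*Moreover, for all $z\in(0,1)$,*
$$G+\frac{zq}{r}\le\bar b:=(1-r)^{-3/2}b_m.\tag{8}$$
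*In particular $b_+\le\bar b$.*

*Proof.* Put $X=z/z_m$ and $U=X^2$. The concave function $p$ lies below its tangent at $u_m$, so
$$p\le\bar k_su_m^2(2U-1),\qquad q\le\bar k_su_m^2\big(2U-1-(1-r^2)U^2\big).$$
The last quadratic has roots $1/(1\pm r)$. Hence $u_0\ge u_m/2$ and $u_-\ge u_m/(1+r)$. On $(0,z_m]$ the function $G$ increases, while $G/z^3=2\int_0^1t^2p'(t^2z^2)\,dt$ decreases. This proves (7).

Let $\Gamma=\frac23p'_m=\frac43\bar k_su_m$. By (2), $G-\Gamma z^3$ attains its maximum $\Delta\ge0$ at $z_m$. Thus
$$G+\frac{zq}r\le\Delta+\Gamma z_m^3\,\phi(X),\qquad \phi(X)=X^3+\frac{3X}{4r}\big(2U-1-(1-r^2)U^2\big).$$
We have $\phi(0)=0$ and
$$\phi'(X)=\frac3{4r}\big(5(1+r)U-1\big)\big(1-(1-r)U\big).$$
So the maximum of $\phi$ on $X\ge0$ is $(1-r)^{-3/2}$, attained at $U=1/(1-r)$. Since $\Delta+\Gamma z_m^3=b_m$, (8) follows. Taking $z=z_+$ gives $b_+\le\bar b$. ∎

**Theorem IV.2 (Sharp Input Range).** *Assume (H1) and (H2).*

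1. *Whenever the two Hopf bifurcations exist, $b^\dagger/b^*<(2+\sqrt5)^3\approx76.01$.*
2. *The limit $b_-$ of $b^*$ as $\varepsilon\to0$ satisfies $b_0<b_-<2\sqrt2\,b_0$.*
3. *For every $\varepsilon>0$, the equilibrium is globally asymptotically stable unless*
$$b_0<|b|<(10+4\sqrt5)^{3/2}\,b_0\approx82.5\,b_0.$$

*None of the three constants can be lowered, even with $k>1/3$ fixed.*

*Proof.* By (4) and Lemma IV.1,
$$\frac{b^\dagger}{b^*}<\frac{b_+}{b_-}\le\Big(\frac{1+r}{1-r}\Big)^{3/2}<(2+\sqrt5)^3.$$
Part 2 follows from (7) and $z_0<z_-<z_c$.

For part 3, take $R=1+r$. Then $\rho=r(b-G-zq/r)$, which is nonnegative for $b\ge\bar b$ by (8). When $b>0$, every periodic orbit lies in $z>0$, since it encloses the positive equilibrium and $\dot z>0$ on $z=0$. Propositions III.1 and III.2 therefore exclude periodic orbits for $|b|\le b_0$ and for $|b|\ge\bar b$.

At these inputs the equilibrium has $q\le0$, so it is a sink by (3). The Poincaré–Bendixson theorem gives global stability. Finally,
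$$\bar b\le\Big(\frac2{1-r}\Big)^{3/2}b_0<(10+4\sqrt5)^{3/2}b_0.$$

To prove sharpness, fix $k>1/3$ and $r\in(0,2/\sqrt5)$. Set $k_s=(1-r^2)\bar k_s$ and let $\delta=1-\mu_0\downarrow0$. With $\gamma=3k-1$,
$$p=-\delta+\gamma u-\frac{u^2}{1-u},\qquad G=\tfrac23\gamma z^3\big(1+O(z^2)\big).$$
Hence $u_m\sim2\delta/\gamma$, $\bar k_su_m^2\sim\delta$, and $p(u_mU)/\delta\to2U-1$ locally uniformly in $U$. It follows that
$$b_0/b_m\to2^{-3/2},\qquad b_\pm/b_m\to(1\mp r)^{-3/2}.$$
Letting $r\downarrow0$ shows that part 2 is sharp. For parts 1 and 3, take $r$ close to $2/\sqrt5$, then $\delta$ small, then $\varepsilon$ small. The claim follows from (4) and the existence of limit cycles on $(b^*,b^\dagger)$. ∎

**Remark IV.3.** Suppose also that $p'_+>0$ and $R:=2k_su_+/p'_+\le4$. Then global stability holds for all $b\ge b_+$ and all $\varepsilon>0$, which is optimal by (4).

Indeed, $R>1$ because $q'(u_+)<0$. The derivative $(RG-E)'=2Rup'+p-5k_su^2$ is strictly concave in $u$. It is negative at $0$, positive at $u_-$ and zero at $u_+$. So $\max(RG-E)=(R-1)b_+$, and Proposition III.2 applies.

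For the values $\mu_0=0.8$, $k=3$, $k_s=22$ used in [3], one finds $R\approx2.0$, $b_0\approx0.021$, $b_-\approx0.024$ and $b_+\approx0.87$.

## V. Tunability of Frequency Encoding

In this section we assume (H1) and $b_-<b_+$, which is weaker than (H1) and (H2). The main result, Theorem V.4, shows that monotonicity of the frequency is decided by the gain
$$k_s^\circ=\frac{p_c}{u_c^2}=3k\left(1-\frac{1-\mu_0}{(\sqrt{3k}-1)^2}\right).\tag{9}$$
By Lemma II.2, $0<k_s^\circ<\bar k_s$. Since $q(u_c)=(k_s^\circ-k_s)u_c^2$, the difference $z_+-z_c$ has the sign of $k_s^\circ-k_s$. In particular, $b_-<b_+$ holds automatically when $k_s\ge k_s^\circ$.

Fix $b\in(b_-,b_+)$. The $z$-nullcline is the graph of
$$S(z)=\frac{b-A(z)}z,\qquad\text{with}\quad S'=\frac{G-b}{z^2}.$$
It has two nondegenerate folds $z_2<z_c<z_3$, at which $G=b$ and $S=p$. Define the landing points $z_1<z_2$ and $z_4>z_3$ by $S(z_1)=S(z_3)$ and $S(z_4)=S(z_2)$. Put
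$$W=p_3-p_2>0,\qquad D=|S-k_sz^4|=\frac{|b-E|}{z},\qquad D_i=D(z_i).$$

The shape of $G$ gives $z_-<z_2<z_+<z_3$, so $q(u_2)>0>q(u_3)$. Both outer branches of the nullcline are attracting, and $S-k_sz^4$ decreases in $z$ along each. Hence the slow flow moves toward the folds. Also,
$$D\ge D_2=q(u_2)\ \text{ on }[z_1,z_2],\qquad D\ge D_3=-q(u_3)\ \text{ on }[z_3,z_4].$$

Under these conditions, [10, Thm. 2.1] gives, for small $\varepsilon$, a unique limit cycle near the singular loop through $z_1,z_2,z_4,z_3$. This cycle is attracting and converges to the loop as $\varepsilon\to0$. Its period, multiplied by $\varepsilon$, converges to the slow travel time [11]. That time is $T=T_{\rm lo}+T_{\rm hi}$, where
$$T_{\rm lo}=\int_{z_1}^{z_2}\frac{b-G}{z(b-E)}\,dz,\qquad T_{\rm hi}=\int_{z_3}^{z_4}\frac{b-G}{z(E-b)}\,dz.\tag{10}$$
We call $1/T(b)$ the *singular frequency*.

Both integrands equal $-S'/D$ and vanish at the folds. Since $\partial_bS=1/z$,
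$$S'(z_1)\frac{dz_1}{db}=\frac1{z_3}-\frac1{z_1},\qquad S'(z_4)\frac{dz_4}{db}=\frac1{z_2}-\frac1{z_4}.$$
Differentiating (10) in $b$ therefore gives
$$T_{\rm lo}'=\int_{z_1}^{z_2}\frac{q\,dz}{(b-E)^2}-\frac{1/z_1-1/z_3}{D_1},\tag{11}$$
$$T_{\rm hi}'=-\int_{z_3}^{z_4}\frac{q\,dz}{(b-E)^2}-\frac{1/z_2-1/z_4}{D_4}.\tag{12}$$

To compare the integrals with the boundary terms, we bound the lengths of the two slow segments.

**Lemma V.1.** *With $\eta=z_3/z_2-1$,*
$$\frac{(z_2-z_1)^2(z_1+2z_2)}{3z_1}<\Big(1-\frac{z_2}{z_3}\Big)(u_c-u_2),\tag{13}$$
$$\frac{(z_4-z_3)^2(z_4+2z_3)}{3z_4}<\frac\eta2(u_3-u_c),\tag{14}$$
$$W<\eta\,(p_c-p_3),\qquad u_4<\tfrac{10}3u_c.\tag{15}$$

*Proof.* The equality $G(z_2)=G(z_3)$ says that $z_3p_3-z_2p_2=\int_{z_2}^{z_3}p\,dz$. Equivalently,
$$z_3W=\int_{z_2}^{z_3}(p-p_2)\,dz,\qquad z_2W=\int_{z_2}^{z_3}(p-p_3)\,dz.$$
Now $p\le p_c$, $p$ is concave, and $|p'|$ is convex on $[u_c,1)$ and vanishes at $u_c$. Therefore
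$$W<\Big(1-\frac{z_2}{z_3}\Big)(p_c-p_2)\le\Big(1-\frac{z_2}{z_3}\Big)p'_2\,(u_c-u_2),\tag{16}$$
$$W<\eta\,(p_c-p_3)\le\frac\eta2\,|p_3'|\,(u_3-u_c).\tag{17}$$

On the other hand, $W$ is the integral of $(b-G)/z^2$ over either slow segment. Since $p'$ decreases, (2) gives
$$b-G\ge\tfrac23p_2'(z_2^3-z^3)\ \text{ for }z\le z_2,\qquad b-G\ge\tfrac23|p_3'|(z^3-z_3^3)\ \text{ for }z\ge z_3.$$
Integrating shows that $W/p_2'$ is at least the left side of (13), and that $W/|p_3'|$ is at least the left side of (14). With (16) and (17), this proves both inequalities.

It remains to bound $u_4$. The equality $S(z_4)=S(z_2)$ gives $\int_{z_2}^{z_4}(p-p_2)\,dz=0$. Integrating by parts, $\int_{z_2}^{z_4}(z_4-z)\,z\,p'\,dz=0$. By concavity, $p'\le|p''(u_c)|(u_c-u)$. Since $z_2<z_c$, we obtain
$$0<\int_0^{z_4}(z_4-z)\,z\,(u_c-z^2)\,dz=z_4^3\Big(\frac{u_c}6-\frac{u_4}{20}\Big).\qquad∎$$

The next two propositions treat the time between spikes and the duration of a spike.

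**Proposition V.2.** *If $k_s\le k_s^\circ$, or if $q'(u_2)\ge0$, then $T'_{\rm lo}<0$.*

*Proof.* In either case $q(u_2)+q'(u_2)(u_c-u_2)\ge0$. In the first case this holds because the left side is at least $q(u_c)\ge0$. By concavity of $q$,
$$-q'(u)\le\frac{D_2}{u_c-u_2}\quad\text{for }u\le u_2.\tag{18}$$

Define
$$\psi(z)=1-\frac z{z_2}+\frac{(z_2-z)^2(z+2z_2)}{3z_2(u_c-u_2)}.$$
This function decreases on $[z_1,z_2]$ and satisfies
$$\psi(z_2)=0,\qquad\psi'(z_2)=-\frac1{z_2},\qquad\psi''=\frac{2z}{z_2(u_c-u_2)}.$$
By (13), $\psi(z_1)<1-z_1/z_3$. Hence $\psi\ge0$ and $0<1-\psi\le z/z_2$ on $[z_1,z_2]$.

Let $\Lambda=-\psi'\,(b-E)-\psi E'-q$. Then $\Lambda(z_2)=0$. Using $E''=16k_sz^3-2zq'$ and (18),
$$\Lambda'=-\psi''zD-16k_sz^3\psi-2z(1-\psi)q'\le-\psi''z\,(D-D_2)\le0.$$
So $\Lambda\ge0$ on $[z_1,z_2]$, that is,
$$\frac{q}{(b-E)^2}\le-\frac{d}{dz}\,\frac{\psi}{b-E}.$$
The integral in (11) is thus at most $\psi(z_1)/(z_1D_1)$, which is less than $(1/z_1-1/z_3)/D_1$. ∎

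**Proposition V.3.** *If $k_s\ge k_s^\circ$, then $T'_{\rm hi}<0$.*

*Proof.* Substituting $-q=E'-4k_sz^4$ in (12) gives
$$T_{\rm hi}'=\frac1{z_3D_3}-\frac1{z_2D_4}-\int_{z_3}^{z_4}\frac{4k_sz^4\,dz}{(E-b)^2}.$$
By Lemma II.2, $dE/d(z^5)=k_s-p/(5u^2)$ increases on $[z_3,z_4]$. So the positive function $E-b$ is convex in $z^5$ and lies below its chord. The last integral is therefore at least
$$\frac{4k_s(z_4^5-z_3^5)}{5z_3z_4D_3D_4}.$$

Put $x=z_4/z_3$. Since $D_4-D_3=W+k_su_3^2(x^4-1)$, we get
$$z_3D_3D_4\,T_{\rm hi}'\le W-\eta D_3+k_su_3^2\,\frac{x^5-5x+4}{5x}.$$
The hypothesis gives $D_3\ge k_s(u_3^2-u_c^2)+p_c-p_3$. By (14) and (15),
$$W-\eta D_3<-k_s\,\eta\,(u_3-u_c)(u_3+u_c)<-k_su_3^2\,\frac{2(x-1)^2(x+2)}{3x}\Big(1+\frac{3x^2}{10}\Big).$$
Finally, $x^5-5x+4=(x-1)^2(x^3+2x^2+3x+4)$. Combining these facts,
$$z_3D_3D_4\,T'_{\rm hi}<-k_su_3^2\,\frac{(x-1)^2(x+8)}{15x}<0.\qquad∎$$

**Theorem V.4 (Monotone Frequency Encoding).** *Assume (H1) and $b_-<b_+$. The singular frequency is monotone on $(b_-,b_+)$ if and only if $k_s=k_s^\circ$. More precisely:*

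1. *If $k_s=k_s^\circ$, then $T'<0$ on $(b_-,b_+)$. As $b\uparrow b_+$, both $T$ and the spike amplitude $z_4-z_1$ tend to $0$.*
2. *If $k_s\ne k_s^\circ$, then $T'\to-\infty$ as $b\downarrow b_-$, and $T'\to+\infty$ as $b\uparrow b_+$.*
3. *If $k_s>k_s^\circ$, then $T'<0$ on $(b_-,G(z_q)]$, where $u_q$ is the maximizer of $q$.*

*Proof.* If $k_s=k_s^\circ$, both propositions apply, so $T'<0$. Here $b_+=G(z_c)$, so $z_2,z_3\to z_c$ as $b\uparrow b_+$. By (13) and (14), also $z_1,z_4\to z_c$. Since $u_c$ is a simple zero of $q$, the values $D_2$ and $D_3$ are comparable to $u_c-u_2$ and $u_3-u_c$. Then (16) and (17) give $T\le W/D_2+W/D_3\to0$. This proves 1.

In part 3 we have $z_q<z_+<z_c$. So $b\le G(z_q)$ implies $q'(u_2)\ge0$, and again both propositions apply.

For part 2, note that $0<b_-<b_+<G(z_c)$. At either endpoint, $z_1,\dots,z_4$ therefore have distinct limits in $(0,1)$. The boundary terms in (11) and (12) stay bounded, because $D_1,D_4\ge W$. The integrands also stay bounded, except near a fold that approaches $z_-$ or $z_+$. Moreover, $|q|/(b_\pm-E)^2$ is not integrable on either side of $z_\pm$, since $q$ has a simple zero there and $E(z_\pm)=b_\pm$.

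Let $b\uparrow b_+$. If $k_s>k_s^\circ$, then $z_2\uparrow z_+$, and $q>0$ just to the left of $z_+$. Fatou's lemma gives $T'_{\rm lo}\to+\infty$, while $T'_{\rm hi}$ stays bounded. If $k_s<k_s^\circ$, then $z_3\downarrow z_+$, and $q<0$ to the right of $z_+$. Now $T'_{\rm hi}\to+\infty$, while $T'_{\rm lo}$ stays bounded.

Let $b\downarrow b_-$. Then $z_2\downarrow z_-$, and $T'_{\rm hi}$ stays bounded. On $[z_-,z_2]$ we eventually have $0\le q\le D_2\le D$. This part of the integral in (11) is thus at most $(z_2-z_-)/(u_-D_2)=O(1)$. The part over $[z_1,z_-]$ tends to $-\infty$ by Fatou's lemma. ∎

**Remark V.5.** Under (H1) and (H2), part 2 gives counterexamples with $\varepsilon>0$. If $k_s\ne k_s^\circ$, choose $b'<b''$ in $(b_-,b_+)$ with $T(b')<T(b'')$. For all small $\varepsilon$, both inputs lie in $(b^*,b^\dagger)$, and the relaxation cycle at $b''$ is the slower one.

The values $k=3$, $k_s=22$ of [3] fall under this case, since $k_s^\circ<9$. For them, part 3 proves that the singular frequency increases up to $G(z_q)\approx0.37$. The decreasing stretch near $b_+$ may be very short, so the theorem does not conflict with the simulations in [3].

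The next example shows that the decrease can also be large. It uses the familiar appearance of the FitzHugh–Nagumo equation near a hysteresis singularity [12]. Its spikes have small amplitude.

**Proposition V.6.** *For every $\tau>0$ there is a tuning satisfying (H1) and (H2) with the following property. On a subinterval covering at least a fraction $\frac12-\tau$ of $(b_-,b_+)$, the singular frequency strictly decreases and loses more than $46\%$ of its value.*

*Proof.* Fix $k\in(1/3,4/3)$ and $\theta\in(1/5,1)$. For small $h>0$, set
$$\mu_0=1-(\sqrt{3k}-1)^2+h^2,\qquad k_s=\theta k_s^\circ.$$
Then $p_c=h^2$, and $p$ is positive only within $O(h)$ of $u_c$. Hence $\bar k_s/k_s^\circ\to1$, and (H1) and (H2) hold for small $h$.

Define $\ell>0$ by $2u_c|p''(u_c)|\ell^2=1-\theta$, and put
$$z=z_c+\ell h\xi,\qquad b=E(z_c)+(1-\theta)\ell h^3I.$$
Let $\nu=(5\theta-1)/(1-\theta)>0$ and $P(\xi)=\nu\xi+\xi^3/3$. Taylor expansion and (2) give
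$$\begin{aligned}
q&=(1-\theta)h^2\big(1-\xi^2+O(h)\big),\\
b-E&=(1-\theta)\ell h^3\big(I-P(\xi)+O(h)\big),\\
b-G&=(1-\theta)z_ch^2\big(\xi^2-1+O(h)\big),
\end{aligned}$$
with remainders smooth in $(h,\xi,I)$.

As $h\to0$, the interval $(b_-,b_+)$ becomes $|I|<P(1)$, and $z_1,\dots,z_4$ become $\xi=-2,-1,1,2$. By (10) and the implicit function theorem, $T$ converges, in $C^1$ on compact subsets of $|I|<P(1)$, to
$$T_0(I)=\int_1^2\frac{2P(\xi)(\xi^2-1)}{P(\xi)^2-I^2}\,d\xi.$$
We have $T_0'>0$ on $(0,P(1))$. As $\theta\uparrow1$, $\nu T_0(0)\to3-2\ln2$ and $\nu T_0(P(1))\to3$. The relative loss of frequency over $(0,P(1))$ thus tends to $\frac23\ln2>0.46$. Choose $\theta$ close to $1$, then a sufficiently large compact subinterval of $(0,P(1))$, then $h$ small. ∎

## VI. Discussion

In the regime of [3], lowering the threshold far enough also lowers the input at which spiking stops. No tuning in that regime sustains spiking over two decades of input, whatever the timescale ratio. With slow recovery, a frequency that increases over the whole interval also requires the spikes to fade at its upper end.

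Formula (9) gives a design rule for those willing to give up (H2). Fix $k$, set $k_s=k_s^\circ$, and let $\mu_0\uparrow1$. Then $b_-\to0$, while $b_+=G(z_c)$ does not depend on $\mu_0$. So the singular frequency can be made increasing over an interval with $b_+/b_-$ arbitrarily large, at the cost of multiple equilibria at some inputs.

Three questions remain open. We have not proved monotonicity at a fixed $\varepsilon>0$. We have not shown that the singular frequency has only one maximum when $k_s\ne k_s^\circ$. We also do not know whether periodic orbits can occur for $b_0<b\le b_-$.
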